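# When Is the Partial Modal Tensor Covariance Faithful?

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial least-squares methods for tensor regression reduce the predictor along directions extracted from a cross-covariance tensor. For the conditional mode, Han, Zhang and Ma (2026) proposed the partial modal tensor covariance for this purpose. Its score is not monotone, so it need not carry any information about the coefficient tensor. In this paper, we ask which predictor distributions make it informative for every error distribution. For a given design, coefficient and bandwidth, we determine the cone of its attainable values up to the boundary. Its inner product with the coefficient tensor is nonzero for all regular errors if and only if the tensor signal is self-decomposable, that is, belongs to Lévy's class $L$. With vector covariates, the exact condition is a random-coefficient model with a self-decomposable coefficient vector. If local maximizers of the marginal objective are admitted, only Gaussian coefficient vectors guarantee the correct sign. For every bounded predictor, some smooth error makes the covariance vanish. Finally, for binary predictors and a generic coefficient, the error alone can turn the covariance in any prescribed direction. Partial modal tensor regression can then select the correct ranks and still converge to a subspace orthogonal to the true one.

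## 1 Introduction

Regression on a tensor predictor usually requires dimension reduction, and partial least squares (PLS) lets the response guide it. Zhang and Li (2017) extracted mode-wise directions from the ordinary cross-covariance. Sun et al. (2025) replaced the response by a quantile score. Both scores are monotone. In a location model with an independent error, their covariance with the signal is therefore nonnegative, whatever the distributions of the predictor and the error.

Modal regression was developed by Lee (1989), Kemp and Santos Silva (2012) and Yao and Li (2014). Han et al. (2026) combined it with tensor PLS in their partial modal tensor regression (PMTR). Their partial modal tensor covariance pairs the predictor with a kernel derivative, evaluated at the residual from a marginal modal fit. Under a zero-score condition, they showed that it equals $-V\operatorname{vec}(\mathcal B_0)$ for a weighted second-moment matrix $V$. The weights can have either sign. Nonsingularity of $V$ is a hypothesis of their analysis, as is the agreement of the extracted directions with the Tucker factors of $\mathcal B_0$. This raises a question: *for which predictors does the modal covariance detect the coefficient tensor, whatever the error distribution?*

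Classical results do not answer it. For elliptical predictors, the covariance with any function of the response is a multiple of $\Sigma\operatorname{vec}(\mathcal B_0)$ (Brillinger, 1982; Li and Duan, 1989), but the multiple may be zero. Our answer involves self-decomposable laws and draws on three earlier ideas. These laws satisfy a Stein identity with a Lévy generator (Arras and Houdré, 2018). Lévy-type generators are characterized by the positive maximum principle (Courrège, 1965). In the comparison of location experiments, self-decomposability is the condition under which shrinking the noise always gives a more informative experiment (see Stone, 1961; Lehmann, 1988). Without vector covariates, the weak inequality in Theorem 2 below can be viewed as an infinitesimal counterpart of this last fact. To our knowledge, neither the range of a modal covariance nor its connection with class $L$ has been studied.

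This paper makes three contributions. First, we describe the attainable values of the partial modal tensor covariance and give an exact criterion for it never to vanish. Second, we show that a correct sign characterizes self-decomposability when the marginal fit is a global maximizer, and normality when it may be a local one. Finally, we show that every bounded design fails the criterion, and deduce that PMTR can be inconsistent with a smooth, bounded error independent of the predictor.

Calligraphic letters denote tensors, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product, $\mathcal C_{(k)}$ is the mode-$k$ unfolding, and $\circ$ is the outer product. We write $\phi_h$ for the $N(0,h^2)$ density and $\operatorname{ri}$ for relative interior. The polar of a set $\mathfrak L$ of tensors is $\mathfrak L^\circ=\{\mathcal C:\langle\mathcal A,\mathcal C\rangle\le0\text{ for all }\mathcal A\in\mathfrak L\}$.

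## 2 Partial Modal Tensor Covariance

Let $\mathcal X\in\mathbb R^{p_1\times\cdots\times p_m}$, $Z\in\mathbb R^{p_z}$ and $\tilde Z=(1,Z^\top)^\top\in\mathbb R^q$. The case $p_z=0$ is allowed. Consider the model
$$
Y=\tilde\gamma_0^\top\tilde Z+S+\varepsilon,\qquad S=\langle\mathcal B_0,\mathcal X\rangle .
$$
Given $(\mathcal X,Z)$, the error has a density $g(\cdot,Z)$. It may thus depend on $Z$, but is conditionally independent of $\mathcal X$.

Let $\mathfrak W$ be the class of measurable functions $w(e,z)$ that are infinitely differentiable in $e$, with $w$ and each derivative bounded uniformly in $(e,z)$. Primes denote derivatives in $e$. Fix a bandwidth $h\ge0$ and put $U=S+hN$, where $N$ is an independent standard normal variable. For $w\in\mathfrak W$ and $t\in\mathbb R^q$, define
$$
Q_w(t)=\mathbb E\,w(t^\top\tilde Z-U,Z),\qquad
\mathcal C_w(t)=-\mathbb E\big[\mathcal X\,w'(t^\top\tilde Z-U,Z)\big].
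$$
For $h>0$ and $\tilde\gamma=\tilde\gamma_0+t$,
$$
Q_g(t)=\mathbb E\,\phi_h(Y-\tilde\gamma^\top\tilde Z),\qquad
\mathcal C_g(t)=\mathbb E\big[\phi_h'(Y-\tilde\gamma^\top\tilde Z)\,\mathcal X\big].
$$
The population covariance of Han et al. (2026) is therefore
$$
\operatorname{pmtcov}=\mathcal C_g(t^*),\qquad t^*=\arg\max_t Q_g(t).
$$
The choice $h=0$ gives its unsmoothed version. In their convention, the correct sign is $\langle\mathcal B_0,\operatorname{pmtcov}\rangle<0$.

A function $Q$ has a *strong maximum* at $t^*$ if $\nabla^2Q(t^*)$ is negative definite and $\sup_{\|t-t^*\|\ge r}Q(t)<Q(t^*)$ for every $r>0$. We call a conditional density $g\in\mathfrak W$ *regular* if the following hold.

**(R1)** For all $z$, we have $g(e,z)<g(0,z)$ for $e\ne0$, $g''(0,z)<0$, and $\mathbb E\,g'(hN,z)=0$.

**(R2)** $Q_g$ has a strong maximum.

By (R1), the linear modal model holds with a unique mode, and so does the zero-score condition of Han et al. By (R2), the marginal fit is well identified. The failures found below are thus not caused by smoothing bias or by ties.

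## 3 Theoretical Properties

We assume the following throughout.

**(A1)** $\mathbb E\|\mathcal X\|_F<\infty$, $\mathbb E\|\tilde Z\|^2<\infty$, and $\mathbb E\tilde Z\tilde Z^\top$ is nonsingular.

**(A2)** For almost every $z$, the law of $S$ given $Z=z$ is not a point mass.

A *Lévy exponent* is the log-characteristic function of an infinitely divisible law on $\mathbb R^q$. It has the form
$$
\Psi(v)=ia^\top v-\tfrac12v^\top\Gamma v+\int\big(e^{iv^\top x}-1-iv^\top x\,1_{\{\|x\|\le1\}}\big)\,\nu(dx),
$$
where $\Gamma\succeq0$, $\nu(\{0\})=0$ and $\int\min(1,\|x\|^2)\,\nu(dx)<\infty$.

Write $\kappa_z(u)=\mathbb E[e^{iuS}\mid Z=z]$. Let $\mathfrak L$ be the set of tensors $\mathcal A$ for which some Lévy exponent $\Psi$ satisfies, for almost every $z$,
$$
iu\,\mathbb E\big[\langle\mathcal A,\mathcal X\rangle e^{iuS}\mid Z=z\big]=\Psi(u\tilde z)\,\kappa_z(u),\qquad u\in\mathbb R. \tag{1}
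$$
By uniqueness of Fourier transforms, the solutions with $\Gamma=0$ and $\nu=0$ form the subspace
$$
\mathfrak N=\big\{\mathcal A:\ \mathbb E[\langle\mathcal A,\mathcal X\rangle\mid S,Z]=a^\top\tilde Z\text{ for some }a\big\}.
$$
Neither set depends on the error or the bandwidth. Further, define
$$
\mathfrak R=\{c\cdot\operatorname{pmtcov}:\ c>0,\ g\text{ regular}\},
$$
$$
\mathfrak K=\{\mathcal C_w(0):\ w\in\mathfrak W,\ Q_w(t)\le Q_w(0)\text{ for all }t\}.
$$
The set $\mathfrak R$ is the range of interest. The convex cone $\mathfrak K$ is a relaxation of it, in which $w$ need not be a density.

**Lemma 1.** *Suppose that $(\mathcal A,\Psi)$ satisfies (1), $w\in\mathfrak W$ and $\nabla Q_w(t)=0$. Then*
$$
\langle\mathcal A,\mathcal C_w(t)\rangle=\tfrac12\operatorname{tr}\{\Gamma\nabla^2Q_w(t)\}-\int\{Q_w(t)-Q_w(t-x)\}\,\nu(dx). \tag{2}
$$
*In particular, $\mathfrak L\subseteq\mathfrak K^\circ$. If $\mathcal A\in\mathfrak L\setminus\mathfrak N$, then $\langle\mathcal A,\operatorname{pmtcov}\rangle<0$ for every regular error.*

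**Lemma 2.** $\mathfrak K^\circ\subseteq\mathfrak L$.

**Lemma 3.** *We have $\operatorname{ri}\mathfrak K\subseteq\mathfrak R\subseteq\mathfrak K$. The first inclusion holds even if only compactly supported errors are used.*

These lemmas yield the main result.

**Theorem 1.** *For every $h\ge0$,*
$$
\operatorname{ri}(\mathfrak L^\circ)\subseteq\mathfrak R\subseteq\mathfrak L^\circ,\qquad \operatorname{span}\mathfrak R=\mathfrak N^\perp .
$$
*Moreover, exactly one of the following holds.*

*(a) $\mathfrak L\ne\mathfrak N$, and $\operatorname{pmtcov}\ne0$ for every regular error.*

*(b) $\mathfrak L=\mathfrak N$, and $\mathfrak R=\mathfrak N^\perp$. In particular, $\operatorname{pmtcov}=0$ for some regular error.*

Since $\mathfrak L$ and $\mathfrak N$ do not involve $h$, no bandwidth fixed in advance removes case (b).

We next consider the direction $\mathcal A=\mathcal B_0$. A random vector $\xi$ is *self-decomposable* if, for each $c\in(0,1)$, we have $\xi\overset d=c\xi+\xi_c$ for some $\xi_c$ independent of $\xi$.

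**Theorem 2.** *For every $h\ge0$, the following are equivalent.*

*(i) $\langle\mathcal B_0,\operatorname{pmtcov}\rangle<0$ for every regular error.*

*(ii) $\langle\mathcal B_0,\operatorname{pmtcov}\rangle\le0$ for every regular error.*

*(iii) $\langle\mathcal B_0,\operatorname{pmtcov}\rangle\ne0$ for every regular error.*

*(iv) $(S,Z)\overset d=(\xi^\top\tilde Z,Z)$ for some self-decomposable $\xi\in\mathbb R^q$ independent of $Z$.*

When $p_z=0$, condition (iv) says that $\langle\mathcal B_0,\mathcal X\rangle$ is self-decomposable.

In practice, the marginal fit is computed by the modal EM algorithm, which may stop at a local maximizer. There the first term of (2) keeps its sign, but the second need not. The next theorem shows the exact effect of this.

**Theorem 3.** *For every $h\ge0$, the following are equivalent.*

*(i) $\langle\mathcal B_0,\mathcal C_g(t)\rangle\le0$ for every conditional density $g\in\mathfrak W$ satisfying (R1) and every local maximizer $t$ of $Q_g$ with negative definite Hessian.*

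*(ii) Condition (iv) of Theorem 2 holds with a Gaussian $\xi$.*

Many tensor predictors, such as image intensities and adjacency arrays, are bounded. These always fall under case (b).

**Theorem 4.** *If $\mathcal X$ is bounded, then $\mathfrak R=\mathfrak N^\perp$ for every $h\ge0$. Suppose further that $\mathcal X$ has finite support, $\langle\mathcal B_0,\cdot\rangle$ is injective on that support, and $(\tilde Z,\operatorname{vec}\mathcal X)$ has a nonsingular second-moment matrix. Then every tensor belongs to $\mathfrak R$.*

All proofs of numbered lemmas and theorems are in Appendix A.

## 4 Examples

Except in the last example, we take $p_z=0$.

**An explicit sign change.** Let $\omega(e)=\exp\{-e^2/(1-e^2)\}$ for $|e|<1$, and $\omega(e)=0$ otherwise. Take $h=0$, a scalar predictor uniform on $\{-1,1\}$, and
$$
g(e)\propto\omega(e+4)+\tfrac32\omega(e)+\omega(e-4),\qquad \mathcal B_0=4+\delta .
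$$
For small $|\delta|$, the two side peaks merge in the law of $Y$ and give $Q_g$ a strong maximum at zero. Hence $\operatorname{pmtcov}=g'(4+\delta)\propto\omega'(\delta)$. Its sign is correct for $\delta>0$ and wrong for $\delta<0$, and it vanishes at $\delta=0$.

**Light and heavy tails.** A non-Gaussian infinitely divisible law cannot have sub-Gaussian tails (Sato, 1999, Theorem 26.1). Among sub-Gaussian signals, therefore, only the Gaussian ones satisfy Theorem 2. Even $0.99N(0,1)+0.01N(0,4)$ fails. In contrast, the gamma, Laplace, logistic, log-normal and Student laws are self-decomposable (Steutel and van Harn, 2004). A tensor with independent integrable entries from these families satisfies Theorem 2 for every $\mathcal B_0\ne0$.

**Agreement with mean-based PLS.** Let $\operatorname{vec}\mathcal X$ be centered, of dimension at least two, with nonsingular covariance $\Sigma$. Then the following are equivalent:

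- For all $\mathcal B_0\ne0$ and all regular errors, $\operatorname{vec}(\operatorname{pmtcov})$ is a nonzero multiple of $\Sigma\operatorname{vec}\mathcal B_0$.
- The predictor is elliptical with self-decomposable one-dimensional marginals.

Indeed, by Theorem 1, proportionality holds exactly when $\mathbb E[\langle\mathcal A,\mathcal X\rangle\mid S]=0$ for every $\langle\mathcal A,\mathcal X\rangle$ uncorrelated with $S$. This property holds for all $\mathcal B_0$ exactly for elliptical laws (Eaton, 1986). Theorem 2 then decides whether the multiple can vanish.

**The shape of unfavorable errors.** Let $f(e)=\mathbb E\,g(e+hN)$ be unimodal with mode $e_0$, and put $D=t^*-S$. Since $\mathbb Ef'(D)=0$,
$$
\langle\mathcal B_0,\operatorname{pmtcov}\rangle=\mathbb E[(D-e_0)f'(D)]\le0 .
$$
A reversed sign therefore requires a multimodal error.

If regularity is not required, an arbitrarily small ripple suffices. Let $S$ fail to be self-decomposable. Theorem 2 gives a translated regular density $w$ such that $Q_w$ has a strong maximum at zero and $\langle\mathcal B_0,\mathcal C_w(0)\rangle>0$. For $\eta>0$, put $G_\sigma(e)=e^{-e^2/(2\sigma^2)}\{1+\eta w(e)\}$. Then $Q_{G_\sigma}\le1+\eta Q_w$, and $Q_{G_\sigma}(0)\to1+\eta Q_w(0)$ as $\sigma\to\infty$. All maximizers of $Q_{G_\sigma}$ therefore tend to zero. Also, $\mathcal C_{G_\sigma}\to\eta\,\mathcal C_w$ locally uniformly. The sign is thus reversed for densities whose ratio to a normal density is uniformly as close to one as desired.

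**Conditionally normal predictors.** Suppose that $S\mid Z=z\sim N(\mu(z),\sigma^2(z))$. An infinitely divisible vector with Gaussian projections in $q$ linearly independent directions has zero Lévy measure. Condition (iv) therefore holds exactly when $\mu(z)=a^\top\tilde z$ and $\sigma^2(z)=\tilde z^\top\Gamma\tilde z$ almost everywhere, for some $a$ and $\Gamma\succeq0$. Conditional normality alone is not enough.

## 5 An Application to Binary Tensor Predictors

We recall the relevant steps of PMTR for $p_z=0$ and an i.i.d. sample of size $n$. Let $\hat t$ maximize $\sum_i\phi_{h_n}(Y_i-t)$, and set
$$
\widehat{\mathcal C}=\frac1n\sum_i\phi_{h_n}'(Y_i-\hat t)\mathcal X_i,\qquad
\widehat\Sigma_k=\frac{\sum_i\mathcal X_{i(k)}\mathcal X_{i(k)}^\top}{n\prod_{j\ne k}p_j},\qquad
\widehat C_{0k}=\widehat{\mathcal C}_{(k)}\bigotimes_{j\ne k}\widehat\Sigma_j^{-1/2}.
$$
Let $\hat\lambda_{k1}\ge\hat\lambda_{k2}\ge\cdots$ be the eigenvalues of $\widehat C_{0k}\widehat C_{0k}^\top$, and let $\hat w_k$ be its leading unit eigenvector. The ridge-type eigenvalue ratio selects
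$$
\hat d_k=\arg\max_{1\le l\le l_{k,\max}}\frac{\hat\lambda_{kl}+\rho_n}{\hat\lambda_{k,l+1}+\rho_n},\qquad l_{k,\max}<p_k .
$$
If every $\hat d_k=1$, the estimator $\widehat{\mathcal B}$ is a multiple of $\hat w_1\circ\cdots\circ\hat w_m$. As in Han et al. (2026), we take $h_n\asymp n^{-1/7}$, $\rho_n\to0$ and $n^{-4/7}=o(\rho_n)$.

**Theorem 5.** *Let $\mathcal X$ have independent entries uniform on $\{-1,1\}$, and let $\langle\mathcal B_0,\cdot\rangle$ be injective on its support. Let $\mathcal C\ne0$ be any tensor with $\operatorname{rank}\mathcal C_{(k)}\le l_{k,\max}$ for all $k$. There are a constant $c>0$ and a compactly supported error, independent of $\mathcal X$ and regular for $h=0$, such that*
$$
\widehat{\mathcal C}=c\,\mathcal C+O_p(n^{-2/7}),\qquad
\Pr\{\hat d_k=\operatorname{rank}\mathcal C_{(k)}\text{ for all }k\}\to1 .
$$
*In particular, let $\mathcal B_0=b_1\circ\cdots\circ b_m$ and $\mathcal C=v_1\circ\cdots\circ v_m$ with $v_1^\top b_1=0$. Then all ranks are selected correctly with probability tending to one, but*
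$$
\|\widehat{\mathcal B}-\mathcal B_0\|_F\ge\|\mathcal B_0\|_F-o_p(1).
$$

Injectivity holds for Lebesgue-almost all $(b_1,\ldots,b_m)$, since it fails only on the zero sets of finitely many nonzero polynomials. The design has identity covariance, and ordinary least squares is $\sqrt n$-consistent for $\mathcal B_0$ on the same data.

Theorem 5 does not contradict the consistency theorem of Han et al., which assumes that the population PLS directions are Tucker factors of $\mathcal B_0$. It shows that this assumption does not follow from the modal model, even with separable covariance and a smooth independent error.

## 6 Conclusion

We determined the range of the partial modal tensor covariance up to scale and boundary. Its sign is correct for all regular errors exactly under a self-decomposable random-coefficient structure. For bounded predictors it can vanish, and for generic discrete signals it can point anywhere. These results hold at every bandwidth.

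The negative results carry over to any larger error model, while the positive results use conditional independence of the error and the tensor predictor. Two questions remain open here: how large a wrongly signed covariance can be, and which predictors are safe when the number of error modes is bounded.

## Appendix A: Proofs of Lemmas and Theorems

Write $T=\langle\mathcal A,\mathcal X\rangle$, and let $\mathbb E_z$ and $\Pr_z$ denote conditioning on $Z=z$. By (A1), each $Q_w$ is twice continuously differentiable, with derivatives taken under the expectation. We use two further consequences of (A1).

**(F1)** Every set of $z$ of full probability contains $q$ points whose vectors $\tilde z$ are linearly independent.

**(F2)** Let $\mu_n$ be laws on $\mathbb R^q$. Suppose that, for almost every $z$, the characteristic functions $u\mapsto\hat\mu_n(u\tilde z)$ converge near $u=0$ to a function continuous at zero. Then $(\mu_n)$ is tight.

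For (F2), the truncation inequality for characteristic functions makes each such projection tight, and (F1) supplies a basis of such directions.

### A.1 Proof of Lemma 1

For a smooth $f$ that is bounded together with its derivatives, define
$$
L_zf(s)=a^\top\tilde z\,f'(s)+\tfrac12\tilde z^\top\Gamma\tilde z\,f''(s)+\int\big\{f(s+x^\top\tilde z)-f(s)-x^\top\tilde z\,f'(s)1_{\{\|x\|\le1\}}\big\}\,\nu(dx).
$$
The integrand is bounded by $C(1+\|\tilde z\|^2)\min(1,\|x\|^2)$, where $C$ depends only on the $C^2$ norm of $f$. Equation (1) states that
$$
\mathbb E_z[Tf'(S)]=\mathbb E_z[L_zf(S)] \tag{3}
$$
for $f(s)=e^{ius}$. Fourier inversion extends (3) to $C_c^\infty$. Smooth cutoffs and dominated convergence then extend it to all $f$ as above.

Apply (3) to $f_z(s)=\mathbb E\,w(t^\top\tilde z-s-hN,z)$ and integrate over $z$. The left side becomes $\langle\mathcal A,\mathcal C_w(t)\rangle$. On the right side,
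$$
\mathbb E[\tilde Zf_Z'(S)]=-\nabla Q_w(t)=0,\quad
\mathbb E[\tilde Z\tilde Z^\top f_Z''(S)]=\nabla^2Q_w(t),\quad
\mathbb Ef_Z(S+x^\top\tilde Z)=Q_w(t-x).
$$
Fubini's theorem gives (2). At a global maximum, both terms on the right of (2) are nonpositive. At a strong maximum, their sum vanishes only if $\Gamma=0$ and $\nu=0$, which implies $\mathcal A\in\mathfrak N$. ∎

### A.2 Proof of Lemma 2

Let $\mathcal A\in\mathfrak K^\circ$ and $\tau^2=h^2+1$.

*Step 1: Separation.* In $L^1(de\otimes P_Z)$, define
$$
F_t(e,z)=\mathbb E_z\,\phi_\tau(t^\top\tilde z-S-e),\qquad H(e,z)=\mathbb E_z[T\phi_\tau'(-S-e)].
$$
Let $w_0(e,z)$ be bounded and measurable. Its convolution $w$ with $\phi_1$ in the variable $e$ lies in $\mathfrak W$, and
$$
Q_w(t)=\int w_0F_t,\qquad \langle\mathcal A,\mathcal C_w(0)\rangle=-\int w_0H .
$$
Hence, if $\int w_0(F_0-F_t)\ge0$ for all $t$, then $\int w_0H\ge0$. By the Hahn–Banach theorem, $H$ lies in the closed convex cone generated by the functions $F_0-F_t$. There are thus finite sums with $c_{nj}\ge0$ such that
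$$
\sum_jc_{nj}(F_0-F_{t_{nj}})\to H\quad\text{in }L^1 .
$$
Along a subsequence, the convergence holds in $L^1(de)$ for almost every $z$.

*Step 2: Fourier transformation.* Direct calculation gives
$$
\int e^{-iue}F_t\,de=e^{-\tau^2u^2/2}e^{-iut^\top\tilde z}\kappa_z(u),\qquad
\int e^{-iue}H\,de=-iu\,e^{-\tau^2u^2/2}\,\mathbb E_z[Te^{iuS}].
$$
Put $\Psi_n(v)=\sum_jc_{nj}(e^{-iv^\top t_{nj}}-1)$, a compound Poisson exponent. Cancelling the Gaussian factor, we obtain, for almost every $z$ and all $u$,
$$
\Psi_n(u\tilde z)\,\kappa_z(u)\to iu\,\mathbb E_z[Te^{iuS}]. \tag{4}
$$

*Step 3: Passage to the limit.* Since $\kappa_z$ does not vanish near zero, (4) and (F2) show that the laws with exponents $\Psi_n$ are tight. A weak limit of infinitely divisible laws is infinitely divisible, and the exponents converge pointwise (Sato, 1999, Lemmas 7.7 and 7.8). A subsequential limit $\Psi$ therefore satisfies (1). ∎

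### A.3 Proof of Lemma 3

If $g$ is regular, then $w(e,z)=g(e+t^{*\top}\tilde z,z)$ satisfies $Q_w(t)=Q_g(t+t^*)$ and $\mathcal C_w(0)=\operatorname{pmtcov}$. Thus $\mathfrak R\subseteq\mathfrak K$. For the other inclusion, we turn bounded functions into regular densities.

*Step 1: A reference function.* Let $b(e,z)=\mathbb E_z\phi_1(e+S)$ and $\tau^2=h^2+1$. Let $S'$ be a conditionally independent copy of $S$ given $Z$. Then $Q_b(t)=\mathbb E\,\alpha_Z(t^\top\tilde Z)$, where
$$
\alpha_z(y)=\mathbb E_z\phi_\tau(y+S'-S)=\frac1{2\pi}\int\cos(uy)\,|\kappa_z(u)|^2e^{-\tau^2u^2/2}\,du .
$$
We have $\alpha_z(y)<\alpha_z(0)$ for $y\ne0$, $\alpha_z''(0)<0$, and $\alpha_z(y)\to0$ as $|y|\to\infty$. Hence $Q_b$ is maximized at zero, with negative definite Hessian. If $Q_b(t_n)\to Q_b(0)$, then along a subsequence $t_n^\top\tilde Z\to0$ almost surely, and so $t_n\to0$ by (F1). The maximum is therefore strong. By symmetrization and (A2),
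$$
\langle\mathcal B_0,\mathcal C_b(0)\rangle=-\frac1{2\tau^2}\,\mathbb E\big[(S-S')^2\phi_\tau(S-S')\big]<0. \tag{5}
$$

Suppose that $Q_w$ is maximized at zero. Adding a small positive multiple of $b$ to $w$ makes the maximum strong and changes $\mathcal C_w(0)$ arbitrarily little. Adding a constant does not change $\mathcal C_w(0)$.

In Steps 2–4 we therefore assume that $0\le w\le M$ and that $Q_w$ has a strong maximum at zero. Choose $r,c>0$ such that $\nabla^2Q_w\preceq-cI$ on $\{\|t\|\le2r\}$.

*Step 2: Construction of a density.* Let $\omega$ be the bump of Section 4. Let $\chi$ be smooth, with $0\le\chi\le1$, equal to one on $[-1,1]$ and supported in $[-2,2]$. Fix $K\ge0$, to be chosen in Step 4. For $L>6$ and $\|s\|\le r$, define
$$
\begin{aligned}
G_{L,s}(e,z)={}&\chi\Big(\frac{e-4L}{L}\Big)\big\{K+w(e-4L-s^\top\tilde z,z)\big\}+(K+M+1)\,\omega(e)\\
&+c_1\,\omega(e+3)+\frac{c_2}{L^2}\Big\{\omega\Big(\frac e{L^2}-2\Big)+\omega\Big(\frac e{L^2}+2\Big)\Big\}.
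\end{aligned}
$$
The four terms have disjoint supports. The coefficients $c_1$ and $c_2$ depend on $(L,s,z)$ and are chosen as follows.

If $h=0$, take $c_1=0$. If $h>0$, choose $c_1$ so that
$$
\mathbb E\,G_{L,s}'(hN,z)=h^{-2}\int e\,\phi_h(e)\,G_{L,s}(e,z)\,de=0 .
$$
The second and fourth terms are even and contribute nothing to this integral. The first is supported in $[2L,6L]$, so its contribution is nonnegative and tends to zero uniformly. The function $\omega(e+3)$ contributes a negative constant. Thus $c_1\ge0$, and $c_1\to0$ uniformly as $L\to\infty$.

Next, choose $c_2$ so that $\int G_{L,s}(e,z)\,de=5L(K+M+1)$. For large $L$, we have $0\le c_2=O(L)$ uniformly. Both coefficients are continuous in $s$ and measurable in $z$.

The last two terms of $G_{L,s}$ now tend to zero uniformly, together with their first two derivatives. The first term is at most $K+M$. For large $L$, it follows that $G_{L,s}$ is a constant multiple of a compactly supported conditional density in $\mathfrak W$ satisfying (R1).

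*Step 3: Location of a local maximum.* Let $t_L=(4L,0,\ldots,0)^\top$ and $\|t\|,\|s\|\le r$. On the event $\{r\|\tilde Z\|+|U|<L\}$,
$$
G_{L,s}\big((t_L+t)^\top\tilde Z-U,Z\big)=K+w\big((t-s)^\top\tilde Z-U,Z\big),
$$
and the derivatives agree as well. The $C^2$ norms of $G_{L,s}$ are uniformly bounded. By (A1) and dominated convergence, uniformly in such $t$ and $s$,
$$
Q_{G_{L,s}}(t_L+t)\to K+Q_w(t-s),\qquad \mathcal C_{G_{L,s}}(t_L)\to\mathcal C_w(-s). \tag{6}
$$
The first convergence also holds for two derivatives in $t$.

The continuous map $D_L(s)=\nabla Q_{G_{L,s}}(t_L)$ converges uniformly to $\nabla Q_w(-s)$, and $s^\top\nabla Q_w(-s)\ge c\|s\|^2$. For large $L$, we thus have $s^\top D_L(s)>0$ on $\{\|s\|=r\}$. Brouwer's theorem gives a zero $s_L$ of $D_L$ in the ball, and the same inequality forces $s_L\to0$.

Put $G_L=G_{L,s_L}$. For large $L$, the function $Q_{G_L}$ is stationary at $t_L$ and has negative definite Hessian on the ball of radius $r$ about $t_L$. Moreover, $\mathcal C_{G_L}(t_L)\to\mathcal C_w(0)$.

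*Step 4: The maximum is global.* Define
$$
\Delta=Q_w(0)-\sup_{\|t\|\ge r/2}Q_w(t)>0,\qquad \theta(z)=\sup_y\mathbb E_z\,\omega(y-U).
$$
The supremum defining $\theta(z)$ is attained, and $\omega$ equals one only at zero. By (A2), $\theta(Z)<1$ almost surely. The function
$$
m_K(z)=\{(K+M+1)\theta(z)-K\}_+
$$
is at most $M+1$ and tends to zero almost everywhere as $K\to\infty$. Fix $K$ such that $\mathbb E\,m_K(Z)<\Delta/2$.

Let $J_L(e)=(K+M+1)\omega(e)-K1_{\{|e|\le L\}}$. Considering $|e|\le L$ and $|e|>L$ separately gives, uniformly in $(e,z)$,
$$
G_L(e,z)\le K+w(e-4L-s_L^\top\tilde z,z)+J_L(e)+o(1).
$$
For $|y|\le L/2$,
$$
\mathbb E_zJ_L(y-U)\le(K+M+1)\theta(z)-K\Pr\nolimits_z(|U|\le L/2).
$$
For $|y|>L/2$,
$$
\mathbb E_zJ_L(y-U)\le(K+M+1)\Pr\nolimits_z(|U|\ge L/2-1).
$$
Hence $\limsup_L\sup_y\mathbb E_zJ_L(y-U)\le m_K(z)$. Since $J_L\le M+1$ and $s_L\to0$, the reverse Fatou lemma yields
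$$
\limsup_{L\to\infty}\ \sup_{\|t\|\ge r}Q_{G_L}(t_L+t)\le K+Q_w(0)-\Delta/2 .
$$
By (6), $Q_{G_L}(t_L)\to K+Q_w(0)$. Together with Step 3, this shows that the maximum at $t_L$ is strong for all large $L$.

*Step 5: Exact attainment.* Let $\mathcal C\in\operatorname{ri}\mathfrak K$. It lies in the interior, relative to $\operatorname{span}\mathfrak K$, of a simplex with vertices in $\mathfrak K$. Apply Steps 1–4 to each vertex, using one common large $L$. This gives positive multiples $G^{(j)}$ of regular densities, all with maximizer $t_L$.

The tensors $\mathcal C_{G^{(j)}}(t_L)$ lie in $\mathfrak K$ and are as close to the vertices as desired. Hence $\mathcal C=\sum_j\lambda_j\mathcal C_{G^{(j)}}(t_L)$ for some convex weights $\lambda_j$. The function $G=\sum_j\lambda_jG^{(j)}$ has total mass independent of $z$ and satisfies (R1), and $Q_G$ has a strong maximum at $t_L$. Normalizing $G$ gives a compactly supported regular error whose covariance is a positive multiple of $\mathcal C$. ∎

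### A.4 Proof of Theorem 1

Lemmas 1 and 2 give $\mathfrak K^\circ=\mathfrak L$, so the closure of $\mathfrak K$ is $\mathfrak L^\circ$. A convex set in finite dimension has the same relative interior as its closure. Lemma 3 now gives the two inclusions, and shows that $\mathfrak R$ is nonempty.

If $\mathcal A\in\mathfrak N$, then $\pm\mathcal A\in\mathfrak L$, and so $\mathcal A\perp\mathfrak R$. Conversely, let $\mathcal A\perp\mathfrak R$. Since $\mathfrak R$ is dense in $\mathfrak K$, we have $\mathcal A\in\mathfrak K^\circ=\mathfrak L$. The strict inequality in Lemma 1 then forces $\mathcal A\in\mathfrak N$. Hence $\operatorname{span}\mathfrak R=\mathfrak N^\perp$.

If $\mathfrak L\ne\mathfrak N$, the same strict inequality gives (a). Otherwise, $\mathfrak L^\circ=\mathfrak N^\perp$ is its own relative interior, which gives (b). ∎

### A.5 Proof of Theorem 2

For $\mathcal A=\mathcal B_0$, equation (1) reads
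$$
u\,\kappa_z'(u)=\Psi(u\tilde z)\,\kappa_z(u). \tag{7}
$$

*Step 1: Condition (iv) implies $\mathcal B_0\in\mathfrak L$.* Every self-decomposable law on $\mathbb R^q$ has characteristic function $\exp\int_0^1\Psi(sv)\,ds/s$ for some Lévy exponent $\Psi$ (Sato, 1999, Theorem 17.5). Under (iv), therefore, $\kappa_z(u)=\exp\int_0^u\Psi(s\tilde z)\,ds/s$. Differentiation gives (7).

*Step 2: The converse.* Suppose that (7) holds. For $c\in(0,1)$, put
$$
\hat\mu_c(v)=\exp\int_c^1\Psi(sv)\,\frac{ds}s .
$$
This function is continuous, and the Riemann sums of the integral are Lévy exponents. It is therefore the characteristic function of a law $\mu_c$.

Solving the linear equation (7) between $cu$ and $u$ gives $\kappa_z(u)=\kappa_z(cu)\,\hat\mu_c(u\tilde z)$. Hence $\hat\mu_c(u\tilde z)\to\kappa_z(u)$ as $c\to0$. By (F2), $\mu_{c_n}$ converges weakly to a law $\mu$ along some sequence $c_n\to0$, and $\hat\mu(u\tilde z)=\kappa_z(u)$.

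For $d\in(0,1)$, splitting the integral over $[dc_n,1]$ in two ways gives
$$
\hat\mu_{c_n}(v)\,\hat\mu_d(c_nv)=\hat\mu_d(v)\,\hat\mu_{c_n}(dv).
$$
In the limit, $\hat\mu(v)=\hat\mu_d(v)\,\hat\mu(dv)$. Thus $\mu$ is self-decomposable, and (iv) holds with $\xi\sim\mu$.

*Step 3: Conclusion.* By (A2), $\mathcal B_0\notin\mathfrak N$. Under (iv), Lemma 1 therefore gives (i), which implies (ii) and (iii).

If (iv) fails, then $\mathcal B_0\notin\mathfrak L=\mathfrak K^\circ$, so $\langle\mathcal B_0,\cdot\rangle$ takes a positive value on $\mathfrak K$. By (5), it also takes a negative value. The set $\operatorname{ri}\mathfrak K$ is convex and dense in $\mathfrak K$, so the functional takes a positive value and the value zero on it. By Lemma 3, both (ii) and (iii) fail. ∎

### A.6 Proof of Theorem 3

If $\xi$ is Gaussian, then (7) holds with $\nu=0$, and (2) gives (i).

Conversely, assume (i). Let $w\in\mathfrak W$ satisfy $\nabla Q_w(0)=0$ and $\nabla^2Q_w(0)\preceq0$. Steps 2 and 3 of Section A.3 use only stationarity and a negative definite Hessian at zero. Apply them, with $K=0$, to $w+\delta b$ plus a constant. By (i), letting $L\to\infty$ and then $\delta\downarrow0$ gives $\langle\mathcal B_0,\mathcal C_w(0)\rangle\le0$.

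The separation argument of Section A.2, with $T=S$, now places $H$ in the closed convex cone generated by
$$
\pm\,\partial_{t_j}F_t\big|_{t=0}\quad(1\le j\le q),\qquad -x^\top\nabla_t^2F_t\big|_{t=0}\,x\quad(x\in\mathbb R^q).
$$
These functions lie in $L^1$ by (A1). Fourier transformation gives (4) with $\Psi_n(v)=ia_n^\top v-\frac12v^\top\Gamma_nv$ and $\Gamma_n\succeq0$. The corresponding laws are tight by (F2), and weak limits of Gaussian laws are Gaussian. Thus (7) holds with $\nu=0$. Its solution is
$$
\kappa_z(u)=\exp\big(iu\,a^\top\tilde z-\tfrac14u^2\,\tilde z^\top\Gamma\tilde z\big),
$$
so we may take $\xi\sim N(a,\Gamma/2)$. ∎

### A.7 Proof of Theorem 4

Let $(\mathcal A,\Psi)$ satisfy (1). Fix $z$ for which (3) holds and the conditional law of $\mathcal X$ is bounded. Let $[s_-,s_+]$ be the convex hull of the conditional support of $S$. For nonnegative $f\in C_c^\infty$ supported outside this interval, (3) becomes
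$$
\mathbb E_z\int f(S+x^\top\tilde z)\,\nu(dx)=0 .
$$
Hence $\Pr_z(S+x^\top\tilde z\notin[s_-,s_+])=0$ for $\nu$-almost every $x$. This probability is positive whenever $x^\top\tilde z\ne0$. Therefore $\nu\{x:x^\top\tilde z\ne0\}=0$, and (F1) gives $\nu=0$.

Next, take $f(s)=e^{\lambda s}$ on a neighborhood of $[s_-,s_+]$, with $\lambda>0$. Equation (3) gives
$$
\frac\lambda2\,\tilde z^\top\Gamma\tilde z=\frac{\mathbb E_z[(T-a^\top\tilde z)e^{\lambda S}]}{\mathbb E_z\,e^{\lambda S}} .
$$
The right side is bounded in $\lambda$, because $T$ is bounded. Thus $\tilde z^\top\Gamma\tilde z=0$. Since $\Gamma\succeq0$, (F1) gives $\Gamma=0$. It follows that $\mathfrak L=\mathfrak N$, and Theorem 1(b) applies.

Under the additional hypotheses, $\mathcal X$ is a function of $S$. Then $\mathcal A\in\mathfrak N$ means that $\langle\mathcal A,\mathcal X\rangle=a^\top\tilde Z$ almost surely. Nonsingularity forces $\mathcal A=0$, so $\mathfrak N^\perp$ is the whole space. ∎

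### A.8 Proof of Theorem 5

Apply Theorem 4 and Lemma 3 with $h=0$. They give a compactly supported regular $g$ with $\mathcal C_g(t^*)=c\,\mathcal C$ for some $c>0$. By translation, we may take the intercept to be zero.

*Step 1: The sample covariance.* Let $W$ be either the constant one or an entry of $\mathcal X$. Put
$$
f_W(t)=\mathbb E[Wg(t-S)],\qquad \hat f_W(t)=\frac1n\sum_iW_i\,\phi_{h_n}(t-Y_i).
$$
Then $f_1=Q_g$. The entries of $\mathcal C_g(t^*)$ and $\widehat{\mathcal C}$ are $-f_W'(t^*)$ and $-\hat f_W'(\hat t)$, respectively.

Since $\mathbb E\hat f_W=f_W*\phi_{h_n}$, each derivative of $\hat f_W$ has bias $O(h_n^2)$ uniformly. Fourier inversion, as in Parzen (1962), gives for $j\le2$
$$
\mathbb E\sup_t\big|\hat f_W^{(j)}(t)-\mathbb E\hat f_W^{(j)}(t)\big|
\le\frac1{2\pi\sqrt n}\int|u|^je^{-h_n^2u^2/2}\,du=O(n^{-1/2}h_n^{-j-1})=o(1).
$$
Because $Y$ has a bounded density, $\operatorname{Var}\hat f_W'(t^*)=O\{(nh_n^3)^{-1}\}$. Hence $\hat f_W'(t^*)=f_W'(t^*)+O_p(n^{-2/7})$.

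Uniform convergence and (R2) imply $\hat t\to t^*$ in probability. The mean value theorem gives
$$
0=\hat f_1'(\hat t)=\hat f_1'(t^*)+\{Q_g''(t^*)+o_p(1)\}(\hat t-t^*).
$$
Thus $\hat t-t^*=O_p(n^{-2/7})$. Since $\sup_t|\hat f_W''(t)|=O_p(1)$, we obtain $\widehat{\mathcal C}=c\,\mathcal C+O_p(n^{-2/7})$.

*Step 2: The selected ranks.* This step follows the proof of Theorem 2 of Han et al. (2026). We have $\widehat\Sigma_k=I+O_p(n^{-1/2})$, and so $\widehat C_{0k}=c\,\mathcal C_{(k)}+O_p(n^{-2/7})$. Let $r_k=\operatorname{rank}\mathcal C_{(k)}$. By Weyl's inequality for singular values, $\hat\lambda_{kl}$ has a positive limit for $l\le r_k$, and $\hat\lambda_{kl}=O_p(n^{-4/7})=o_p(\rho_n)$ for $l>r_k$. The ratio at $l=r_k$ diverges, while all other ratios are $O_p(1)$. Hence $\Pr(\hat d_k=r_k)\to1$.

*Step 3: Inconsistency.* Let $\mathcal C=v_1\circ\cdots\circ v_m$. The limit of $\widehat C_{0k}\widehat C_{0k}^\top$ has rank one, so $\hat w_k\to v_k/\|v_k\|$ in probability, up to sign. Since $v_1^\top b_1=0$, the unit tensor $\widehat{\mathcal W}=\hat w_1\circ\cdots\circ\hat w_m$ satisfies $\langle\widehat{\mathcal W},\mathcal B_0\rangle=o_p(1)$. With probability tending to one, $\widehat{\mathcal B}$ is a multiple of $\widehat{\mathcal W}$, and then
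$$
\|\widehat{\mathcal B}-\mathcal B_0\|_F^2\ge\|\mathcal B_0\|_F^2-\langle\widehat{\mathcal W},\mathcal B_0\rangle^2=\|\mathcal B_0\|_F^2-o_p(1).\qquad∎
$$
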